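# Covariance Selection from Few Samples: Convex Hulls, Hubs, and a Dense Core

Claude

*Autonomous unpublished manuscript*

## Abstract

A lasso regression fitted to $N$ samples selects at most $N$ variables. In this paper, we ask how much of this property survives in $\ell_1$-penalized covariance selection. We study the graphical lasso applied to the unstandardized sample covariance matrix of $d$ independent Gaussian variables, with $N$ fixed and $d\to\infty$. We prove that all but $o(d)$ variables receive exactly $N$ neighbors, namely the vertices of a facet of the symmetric convex hull of the data. The exceptional variables can nevertheless carry almost all edges. For $N=1$, we determine the exponent of the number of edges along the regularization path. For every fixed penalty, this number is $d^{10(\sqrt2-1)/3+o(1)}$, or about $d^{1.38}$. Almost all of these edges lie in a core that pairs variables in the reverse order of their variances, and the pairs with the largest sample covariances are not selected.

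## 1 INTRODUCTION

Covariance selection (Dempster, 1972) describes the dependence among $d$ variables by the support of a precision matrix. When the sample size $N$ is below $d$, the standard estimator is the $\ell_1$-penalized Gaussian likelihood, or graphical lasso (Banerjee et al., 2008; Friedman et al., 2008). Xia et al. (2025) proposed NetGGM to compute it over a network of agents. They use the unstandardized sample covariance matrix and penalize every entry.

To motivate other regularizers, Xia et al. (2025, Section 6) remark that the number of selected edges cannot exceed the sample size, citing the corresponding property of the lasso (Zou and Hastie, 2005). Read literally, this fails, because a small penalty yields a connected graph. There is, however, a plausible reading. Each row of the graphical lasso solves a lasso-type problem, and neighborhood selection (Meinshausen and Bühlmann, 2006), which solves an ordinary lasso for each variable, returns at most $Nd$ edges. Does the graphical lasso also spend about $N$ edges per variable, and where does it put them?

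We show that the answer differs for a typical variable and for the whole graph. Our contributions are the following:

- We give a deterministic restriction on the selected graph that holds for all data and all penalties. A variable deep inside the symmetric convex hull of the data can be joined only to variables near its boundary.
- For independent Gaussian variables and every fixed $N$, we identify the neighborhood of almost every variable. It consists of the $N$ vertices of one facet of the hull.
- For $N=1$, we show that the graph consists of a star and a core. For a fixed penalty, they separate at $\sqrt2-1$ times the largest absolute observation.
- We prove that this core, of size $n$, has $n^{5/3+o(1)}$ edges. This gives the exponent of the total edge count and shows that the bound $Nd$ can fail by a power of $d$.

## 2 RELATED WORK

**The selected graph.** Recovery guarantees for the graphical lasso assume that $N$ is at least of order $\log d$ (Ravikumar et al., 2011). For arbitrary data, its connected components are those of the thresholded sample covariance matrix (Witten et al., 2011; Mazumder and Hastie, 2012). Under further conditions, the two graphs coincide (Sojoudi, 2016; Fattahi and Sojoudi, 2019). In our regime they are very different. Bernstein and Outlaw (2023) studied the graph selected from independent Gaussian variables by simulation, for $d\le 9$. The dependence of the estimator on the scales of the variables is discussed by Carter et al. (2024). The regime of fixed $N$ and growing $d$ was developed for correlation screening by Hero and Rajaratnam (2012). We know of no published determination of the neighborhoods or the edge count of the unstandardized graphical lasso in this regime.

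**The lasso and polytopes.** For generic designs, the lasso has at most $N$ active variables (Tibshirani, 2013), and minimum $\ell_1$ representations are described by the faces of a symmetric polytope (Donoho, 2005). These results do not apply to a row of the graphical lasso, whose quadratic form has full rank and depends on all the other rows. We use a Poisson approximation near the boundary of a Gaussian polytope, a technique developed in depth by Calka and Yukich (2015).

**Total positivity and optimal transport.** For $N=1$, we reduce the problem to the estimation of an M-matrix (Slawski and Hein, 2015). Our necessary condition for an edge outside the star is an instance of the path-product argument of Lauritzen et al. (2019). The core resembles a quadratically regularized transport plan, whose support in one dimension has width proportional to the cube root of the regularization parameter (González-Sanz and Nutz, 2024). Higher dimensions are treated by Wiesel and Xu (2024) and González-Sanz and Nutz (2026). We borrow from optimal transport the idea of comparing two crossing edges. The log-determinant couples all entries, and we control this coupling by the truncation method for Dirichlet forms (Maz'ya, 1985).

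## 3 PROBLEM FORMULATION

### 3.1 The Optimization Problem

Let $S$ be the uncentered sample covariance matrix of $N$ samples in $\mathbb R^d$. For $\lambda>0$, consider

$$\underset{\Theta\succ0}{\text{minimize}}\quad-\log\det\Theta+\langle S,\Theta\rangle+\lambda\sum_{j,k}|\Theta_{jk}|.\tag{1}$$

This is problem (1) of Xia et al. (2025). Its solution is unique and does not depend on how the samples are divided among agents. Its off-diagonal support is the edge set $\hat{\mathcal E}$.

Let $z_j\in\mathbb R^N$ contain the observations of variable $j$, divided by $\sqrt{N\lambda}$. After rescaling $\Theta$, we may take $\lambda=1$ and $S_{jk}=\langle z_j,z_k\rangle$. From now on, $\Theta$ denotes the solution of this rescaled problem, and $\Sigma=\Theta^{-1}$. The optimality conditions are

$$\Sigma=S+Z,\qquad |Z_{jk}|\le1,\qquad Z_{jk}=\operatorname{sign}\Theta_{jk}\ \text{ if }\Theta_{jk}\ne0.\tag{2}$$

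Moreover, $\Sigma$ maximizes the determinant among positive definite matrices whose entries are within $1$ of those of $S$ (Banerjee et al., 2008).

Put $D_j=1/\Theta_{jj}$. Let $\beta^{(j)}$ have entries $\beta_{jk}=-D_j\Theta_{jk}$ for $k\ne j$ and $\beta_{jj}=0$, and let $s_j=\|\beta^{(j)}\|_1$. The following characterization underlies the algorithms of Banerjee et al. (2008) and Friedman et al. (2008).

**Lemma 1.** *Among vectors whose $j$-th entry is zero, $\beta^{(j)}$ is the unique minimizer of the strictly convex function*

$$\Lambda_j(\beta)=1+\Big|z_j-\sum_k\beta_kz_k\Big|^2+2\|\beta\|_1+\beta^\top Z\beta,$$

*and the minimum is $D_j$.*

### 3.2 The Data and Their Convex Hull

Let $P=\operatorname{conv}\{\pm z_1,\dots,\pm z_d\}$, and define

$$\|z\|_P=\min\Big\{\|q\|_1:\sum_kq_kz_k=z\Big\},\qquad r_j=\|z_j\|_P\in[0,1].$$

The numbers $r_j$ do not depend on $\lambda$. Our probabilistic results use the following model, in which every selected edge is spurious.

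**Assumption 1.** *The $N$ samples are independent draws from $\mathcal N(0,I_d)$.*

## 4 NEIGHBORHOOD ANALYSIS

**Hubs.** The first result needs no assumption on the data.

**Theorem 1.** *For every $S$ and $\lambda$, if $\{j,k\}\in\hat{\mathcal E}$, then*

$$r_k\ge\frac{1-2r_j-r_j^2}{1+r_j^2}.$$

**Corollary 1.** *Suppose that Assumption 1 holds and $N=o(\log d)$. With probability tending to one, there are a set of $d-o(d)$ variables and a set of $d^{o(1)}$ hubs such that, for every $\lambda$, all neighbors of the former are hubs.*

**Exact neighborhoods.** Under Assumption 1 with $d\ge N$, the ray from the origin through $z_j$ almost surely leaves $P$ through a simplicial face. When $z_j$ is interior to $P$, this face is a facet. We denote it by $F_j$.

**Theorem 2.** *Suppose that Assumption 1 holds, with $N$ and $\lambda$ fixed. With probability tending to one, all but $o(d)$ variables $j$ have exactly $N$ neighbors. These are the variables $k$ for which $z_k$ or $-z_k$ is a vertex of $F_j$.*

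The difficulty is the term $\beta^\top Z\beta$ in Lemma 1. It perturbs the optimality conditions by order $(\log d)^{-1/2}$, while the competing vertices are separated only by order $(\log d)^{-1}$. We use the determinant to show that $Z$ is nearly constant around most facets. The perturbation is then nearly the same for all competitors.

## 5 THE NUMBER OF EDGES

Theorem 2 accounts for $(N-o(1))d$ edges. We now count all edges when $N=1$. After changing signs and relabeling, write the numbers $z_j$ as $x_1>\dots>x_d>0$, and put

$$y=x_1,\qquad x_*=\sqrt{2(y^2+1)}-y.$$

Let $n$ be the largest index $j\ge2$ that has a neighbor other than $1$, with $n=1$ if there is none. We call $\{1,\dots,n\}$ the *core*. A *leaf* is a variable $j>n$ that is joined to $1$.

**Theorem 3.** *For every $x_1>\dots>x_d>0$, the following hold.*

1. *All off-diagonal entries of $\Theta$ are nonpositive.*
2. *A variable $j>n$ is a leaf if $x_jy>1$, and is isolated otherwise.*
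3. *Every edge that avoids $1$ has an endpoint with $x_j\ge x_*$. At most one leaf has $x_j>x_*$.*
4. *$\sum_{j=2}^n|\Theta_{1j}|(x_j-x_n)\le y^2/(y-x_2)$.*

Under Assumption 1, the graph becomes empty at $\lambda\sim2\log d$, which sets the scale of the regularization path.

**Theorem 4.** *Suppose that Assumption 1 holds with $N=1$. Let $\lambda=d^{o(1)}$ satisfy $\lambda/(2\log d)\to\nu\in[0,1)$, and put*

$$\theta=1-\big(\sqrt{2+2\nu}-1\big)^2.$$

*With probability tending to one, the following hold.*

1. *The core has $n=d^{\theta+o(1)}$ variables, and there are $d^{1-\nu^2+o(1)}$ leaves.*
2. *Every edge has an endpoint of index at least $d^{\theta-o(1)}$.*
3. *If $\{j,k\}$ and $\{j',k'\}$ are core edges with $j\le j'$ and $k\le k'$, then $(j'-j)+(k'-k)\le n^{2/3+o(1)}$.*
4. *The core contains $n^{5/3+o(1)}$ edges.*

*Consequently,*

$$|\hat{\mathcal E}|=d^{\max\{1-\nu^2,\;5\theta/3\}+o(1)}.$$

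*In particular, $|\hat{\mathcal E}|=d^{10(\sqrt2-1)/3+o(1)}$ for every fixed $\lambda$.*

For fixed $\lambda$, part 2 implies that no two of the $d^{0.82}$ variables of largest sample variance are adjacent. The pair with the largest absolute sample covariance is therefore not an edge. Part 3 says that the core is a thin band around an order-reversing matching. On the same data, neighborhood selection returns at most $d$ edges, while thresholding $S$ at $\lambda$ returns order $d^2$.

## 6 CONCLUSIONS AND FUTURE WORK

On Gaussian noise with a fixed sample size, the graphical lasso gives a typical variable exactly $N$ neighbors, determined by the convex hull of the data. This does not control the size of the graph. For one sample and a fixed penalty, a vanishing fraction of the variables carries $d^{1.38\ldots+o(1)}$ edges.

We have not determined the total count for $N\ge2$. If the core again has size $n=d^{2\sqrt2-2+o(1)}$, the analogy with regularized transport suggests degrees near $n^{2/(N+2)}$. The edge count would then exceed $d$ by a power exactly when $N\le7$. This is a conjecture, and proving it appears to require control of $Z$ between distant hubs.

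## References

O. Banerjee, L. El Ghaoui, and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *JMLR*, 9, 2008.

D. I. Bernstein and H. Outlaw. Maximum likelihood thresholds of Gaussian graphical models and graphical lasso. arXiv:2312.03145, 2023.

P. Calka and J. E. Yukich. Variance asymptotics and scaling limits for Gaussian polytopes. *Probability Theory and Related Fields*, 163, 2015.

J. S. Carter, D. Rossell, and J. Q. Smith. Partial correlation graphical LASSO. *Scandinavian Journal of Statistics*, 51, 2024.

A. P. Dempster. Covariance selection. *Biometrics*, 28, 1972.

D. L. Donoho. Neighborly polytopes and sparse solutions of underdetermined linear equations. Technical report, Stanford University, 2005.

S. Fattahi and S. Sojoudi. Graphical lasso and thresholding: Equivalence and closed-form solutions. *JMLR*, 20, 2019.

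J. Friedman, T. Hastie, and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9, 2008.

A. González-Sanz and M. Nutz. Sparsity of quadratically regularized optimal transport: Scalar case. arXiv:2410.03353, 2024.

A. González-Sanz and M. Nutz. Geometry and convergence of quadratically regularized optimal transport I. arXiv:2609.20400, 2026.

A. Hero and B. Rajaratnam. Hub discovery in partial correlation graphs. *IEEE Transactions on Information Theory*, 58, 2012.

S. Lauritzen, C. Uhler, and P. Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. *Annals of Statistics*, 47, 2019.

R. Mazumder and T. Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. *JMLR*, 13, 2012.

V. G. Maz'ya. *Sobolev Spaces*. Springer, 1985.

N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the lasso. *Annals of Statistics*, 34, 2006.

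P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 2011.

M. Slawski and M. Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra and its Applications*, 473, 2015.

S. Sojoudi. Equivalence of graphical lasso and thresholding for sparse graphs. *JMLR*, 17, 2016.

R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7, 2013.

J. Wiesel and X. Xu. Sparsity of quadratically regularized optimal transport: Bounds on concentration and bias. arXiv:2410.03425, 2024.

D. M. Witten, J. H. Friedman, and N. Simon. New insights and faster computations for the graphical lasso. *Journal of Computational and Graphical Statistics*, 20, 2011.

W. Xia, F. Li, Y. Sun, and Z. Zhao. Covariance selection over networks. *AISTATS*, PMLR 258, 2025.

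H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society, Series B*, 67, 2005.

# Supplementary Materials

## A NOTATIONS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|v\wedge w|^2=|v|^2|w|^2-\langle v,w\rangle^2$. The polar of $P$ is $P^\circ$, its inradius is $\rho$, and $y=\max_j|z_j|$. The letters $c,C$ denote positive constants independent of $d$. "With high probability" means with probability tending to one.

## B PROOFS OF LEMMA 1, THEOREM 1, AND COROLLARY 1

*Proof of Lemma 1.* Write $\beta=\beta^{(j)}$, and let $S_j$ be column $j$ of $S$. The identity $\Sigma\Theta=I$ and (2) give

$$(\Sigma\beta)_k=\Sigma_{jk}\quad(k\ne j),\qquad \beta^\top\Sigma\beta=\Sigma_{jj}-D_j=\beta^\top S_j-s_j.\tag{3}$$

With $\pi=z_j-\sum_k\beta_kz_k$, the first identity reads

$$\langle z_k,\pi\rangle-(Z\beta)_k=-Z_{jk}\in\partial|\beta_k|\qquad(k\ne j).\tag{4}$$

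This is the optimality condition for $\Lambda_j$, whose quadratic part is $\beta^\top\Sigma\beta$. The second identity in (3) gives the minimum value. □

*Proof of Theorem 1.* Let $r=r_j$, $s=s_j$, and $\beta=\beta^{(j)}$. We may assume $r<1$. Then $z_j=\sum_lq_lz_l$ for some $q$ with $\|q\|_1=r$ and $q_j=0$. By (2) and (3),

$$q^\top\Sigma\beta\ge|z_j|^2-r,\qquad q^\top\Sigma\beta\ge\beta^\top S_j-rs,\qquad q^\top\Sigma q\le|z_j|^2+r^2.$$

Using each of the two lower bounds once, we obtain

$$0\le(\beta-q)^\top\Sigma(\beta-q)\le-s+r+rs+r^2.$$

Hence $s\le r(1+r)/(1-r)$.

By (4), $|\langle z_l,\pi\rangle|\le1+s$ for all $l\neq j$, and so the same bound holds on $P$. For a neighbor $k$, (4) also gives $|\langle z_k,\pi\rangle|\ge1-s$. Thus $r_k\ge(1-s)/(1+s)$. Substituting the bound on $s$ proves the claim. □

*Proof of Corollary 1.* Rescale the $z_j$ to be standard Gaussian, put $R=\sqrt{2\log d}$, and fix a small $\epsilon>0$. We have $\mathbb P(|z_j|\ge\sqrt N+t)\le e^{-t^2/2}$. Hence, with high probability, $y\le(1+\epsilon)R$ and at most $d^{2\epsilon}$ points have norm above $(1-\epsilon)R$.

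Take an $\epsilon$-net of the unit sphere of size at most $(3/\epsilon)^N=d^{o(1)}$. For each of its points $e$, the probability that $\max_j\langle z_j,e\rangle<(1-\epsilon)R$ is at most $\exp(-d^\epsilon)$. Thus $\rho\ge(1-\epsilon)R-\epsilon y$ with high probability.

Since $\epsilon$ is arbitrary, $r_j=(1+o(1))|z_j|/R$ uniformly in $j$. As $\mathbb E|z_j|^2=o(R^2)$, all but $o(d)$ variables have $r_j=o(1)$. By Theorem 1, their neighbors have norm $(1-o(1))R$, and there are $d^{o(1)}$ such points. □

## C PROOF OF THEOREM 2

Here $z_j\sim\mathcal N(0,\sigma^2I_N)$ with $\sigma$ fixed. Put $L=\sqrt{\log d}$ and $\ell=\log L$.

### C.1 Geometry of the Hull

With high probability,

$$cL\le\rho\le y\le CL,\qquad y^2-\rho^2\le C\ell.\tag{5}$$

Indeed, a union bound gives $y^2\le2\sigma^2\log d+C\ell$. A half-space at squared distance $2\sigma^2(\log d-2\ell)$ from the origin contains no data point with probability at most $e^{-cL}$. Applying this to an $L^{-2}$-net of directions gives $\rho^2\ge2\sigma^2\log d-C\ell$.

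Call the vectors $\pm z_k$ *signed points*. Let a facet $F$ have vertices $a_1,\dots,a_N$, and let $A$ be the matrix with these rows. Define $p$ by $Ap=\mathbf 1$, and put $g(a)=1-\langle p,a\rangle$. For $K\ge1$, call $F$ *regular* if $\|A^{-1}\|\le K$ and $g(a)\ge1/(KL^2)$ for every other signed point $a$. Define

$$Q_F=\{p+A^\top\alpha:L\alpha\in[1/K,K]^N\},\qquad Q'_F=\{p+A^\top\alpha:L\alpha\in[2K,3K]^N\}.$$

**Lemma 2.** *For every $\epsilon>0$ there is $K$ such that, for large $d$, with probability at least $1-\epsilon$, the face $F_j$ is a regular facet and $z_j\in Q_{F_j}$.*

*Proof.* Condition on $z_j$ and rotate it onto the positive last axis. For $k\ne j$, choose the sign that makes the last coordinate positive, and write the point as $(w,b+u/b)$ with $w\in\mathbb R^{N-1}$. For a suitable $b\sim\sigma\sqrt2L$, the intensity of the pairs $(w,u)$ is

$$\varphi(w)\exp\big(-u/\sigma^2-u^2/(2\sigma^2b^2)\big)\,\mathbf 1\{u>-b^2\},$$

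where $\varphi$ is the $\mathcal N(0,\sigma^2I)$ density. Its limit $\varphi(w)e^{-u/\sigma^2}$ dominates it and is integrable on each region $\mathcal R_R=\{u\ge-R(1+|w|)\}$. The points in $\mathcal R_R$ therefore converge in total variation to a Poisson process. With high probability, none of the remaining signed points lies in $\mathcal R_R$.

The facet $F_j$ corresponds to the affine function $u_0+\langle h,w\rangle$ that majorizes all points and has the smallest $u_0$. In the Poisson process, $\max u$ is finite, and some finite set of points has $w$-coordinates surrounding the origin. The majorants of this finite set with $u_0\le\max u$ form a bounded family. For large $R$, they all pass at least $1$ above every point outside $\mathcal R_R$.

The problem is thus a finite linear program. By general position, its solution touches exactly $N$ points, whose $w$-coordinates form a simplex with the origin in its interior. All other points lie a positive distance below it. Taking $R$ large and then $d$ large transfers this configuration to the sample, with probability as close to one as desired.

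In the original coordinates,

$$p=\frac{(-h/b,\,1)}{b+u_0/b},\qquad g(a)=\frac{u_0+\langle h,w\rangle-u}{b^2+u_0},$$

and $A$ has rows $(w_i,\,b(1+o(1)))$. Hence $\|A^{-1}\|$ and $\max_a1/(L^2g(a))$, over non-vertices $a$ of $F_j$, are bounded in probability. If $z_j=p+A^\top\alpha$, then $b\alpha$ differs by $o(1)$ from $|z_j|$ times the barycentric coordinates of the origin in the simplex. These coordinates are positive, which completes the proof. □

### C.2 A Determinant Comparison

Let $B=\{j:|z_j|\le\ell\}$. With high probability, $|B^c|\le dL^{-10}$. By Theorem 1 and (5), no edge joins two variables of $B$.

For $j\in B$, let $\pi_j$ be the projection of $z_j$ onto $P^\circ$, and put

$$t_j=\|z_j-\pi_j\|_P=\langle\pi_j,z_j-\pi_j\rangle,\qquad\bar D_j=|\pi_j|^2+(1+t_j)^2.$$

Representing $z_j-\pi_j$ optimally by vertices of $P$ in Lemma 1 gives $D_j\le\bar D_j$. Call $j$ *tight* if $\bar D_j-D_j\le L^{-7/2}$.

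**Lemma 3.** *With high probability, all but $o(d)$ variables of $B$ are tight.*

*Proof.* Put $\chi^2=1+1/(y^2+1)$. Define $f_j=(z_j-\pi_j)/\chi$ for $j\in B$, and $f_j=\chi z_j$ otherwise. Let $\Sigma^0$ be the Gram matrix of the $f_j$ plus the diagonal matrix with entries $D_j^0=1+|z_j|^2-|f_j|^2$.

For $j\ne k$, the difference $\Sigma^0_{jk}-S_{jk}$ equals

- $S_{jk}/(y^2+1)$ if $j,k\notin B$;
- $-\langle\pi_j,z_k\rangle$ if $j\in B$ and $k\notin B$;
- $O(\ell/L)$ if $j,k\in B$, because $|\pi_j|\le1/\rho$.

All three lie in $[-1,1]$. Outside $B$, we have $D^0_j\ge1/(y^2+1)$. In $B$,

$$D^0_j=1+|\pi_j|^2+2t_j+\frac{|z_j-\pi_j|^2}{y^2+2}\ge\bar D_j-C\ell^3L^{-4},$$

by (5) and the bounds $\rho t_j\le|z_j-\pi_j|\le\ell$. Thus $\Sigma^0$ is dual feasible, and $\det\Sigma\ge\prod_jD^0_j$.

On the other hand, $\Theta_{BB}$ is diagonal, so

$$\det\Sigma=\det\Sigma_{B^cB^c}\prod_{j\in B}D_j\le(y^2+1)^{|B^c|}\prod_{j\in B}D_j.$$

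It follows that $\sum_{j\in B}\log(\bar D_j/D_j)\le Cd\ell^3L^{-4}$. Since $\bar D_j\le2$, each term is at least $(\bar D_j-D_j)/2\ge0$. The claim follows. □

### C.3 Identification of the Support

For signed points $a=\varepsilon z_k$ and $a'=\varepsilon'z_{k'}$, put $\gamma(a,a')=1-\varepsilon\varepsilon'Z_{kk'}\in[0,2]$. Consider nonnegative coefficients $\beta_a$ on signed points with distinct indices other than $j$, and let $t$ be their sum. Then

$$\Lambda_j(\beta)=\Big|z_j-\sum_a\beta_aa\Big|^2+(1+t)^2-\sum_{a,a'}\beta_a\beta_{a'}\gamma(a,a').\tag{6}$$

**Lemma 4.** *Fix $K$ and let $d$ be large. If $F$ is regular and $Q'_F$ contains a tight data point, then the neighbors of every $j$ with $z_j\in Q_F$ are exactly the vertices of $F$.*

*Proof.* Let $z_{j'}=p+A^\top\alpha'\in Q'_F$ be tight. Then $\pi_{j'}=p$ and $t_{j'}=\sum_i\alpha'_i$. Taking $\beta=\alpha'$ in (6) gives

$$\gamma(a_i,a_{i'})\le CL^{-3/2}.\tag{7}$$

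Let $a=\sum_i\kappa_ia_i$ be another signed point, and write $g=g(a)=1-\sum_i\kappa_i$. The point $f=p/|p|^2$ has norm in $[\rho,y]$, and

$$|a-f|^2=|a|^2-|f|^2+2|f|^2g\le C(\ell+L^2g).$$

The same bound holds for $a_1$. Regularity therefore gives

$$\|\kappa\|_1\le1+C|a-a_1|\le L^{9/4}g.\tag{8}$$

We claim that, uniformly in $a$,

$$\frac KL\sum_i\gamma(a,a_i)\le\Big(\frac12+o(1)\Big)g.\tag{9}$$

This is immediate if $g\ge1/2$. Otherwise, the index of $a$ differs from $j'$ and from the indices of the $a_i$. Give $a$ the coefficient $\epsilon=L^{-27/8}/g$, and give $a_i$ the coefficient $\alpha'_i-\epsilon\kappa_i$. By (8), the latter is at least $(2-o(1))K/L$. The residual is still $p$, and $t$ increases by $\epsilon g$. Tightness and (6) yield

$$-L^{-7/2}\le(2+o(1))\epsilon g-2\epsilon\,\frac{(2-o(1))K}{L}\sum_i\gamma(a,a_i).$$

Since $L^{-7/2}=o(\epsilon g)$, this proves (9).

Now let $z_j=p+A^\top\alpha\in Q_F$, and let $Z_F$ have entries $1-\gamma(a_i,a_{i'})$. We have $(AA^\top)^{-1}\mathbf 1=A^{-\top}p=O(1/L)$. Together with (7), this gives $\|(AA^\top)^{-1}Z_F\|=O(1/L)$. Hence

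$$\beta=\big(I+(AA^\top)^{-1}Z_F\big)^{-1}\alpha=\alpha+O(L^{-2})$$

has positive entries. Its residual $\pi=z_j-A^\top\beta$ satisfies $A\pi=\mathbf 1+Z_F\beta$, which is the optimality condition for $\Lambda_j$ on the vertices of $F$.

Put $t=\sum_i\beta_i$. For every other signed point $a$, the bounds (7)–(9) give

$$\begin{aligned}\langle a,\pi\rangle-\sum_i\beta_i\big(1-\gamma(a,a_i)\big)&\le(1+t)(1-g)+C\|\kappa\|_1L^{-5/2}-t+\sum_i\beta_i\gamma(a,a_i)\\&\le1-g+CL^{-1/4}g+\big(\tfrac12+o(1)\big)g<1.\end{aligned}$$

These are the remaining optimality conditions. By Lemma 1, $\beta$ gives the nonzero entries of $\beta^{(j)}$. □

*Proof of Theorem 2.* Fix $\epsilon$ and take $K$ from Lemma 2. For regular $F$, the parallelepipeds $Q_F$ and $Q'_F$ lie in a ball of bounded radius, and $\operatorname{vol}Q'_F\ge\max\{\operatorname{vol}Q_F,L^{-N}\}$. Parallelepipeds form a Vapnik–Chervonenkis class. With high probability, their empirical and Gaussian measures therefore differ uniformly by at most $d^{-1/3}$. Hence $Q_F$ contains at most $C$ times as many data points as $Q'_F$.

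The sets $Q'_F$ are disjoint, because they project to distinct vertices of $P^\circ$. By Lemma 3, the regular facets with no tight point in $Q'_F$ thus have only $o(d)$ data points in their sets $Q_F$. By Lemmas 2 and 4, the expected fraction of exceptional variables is at most $\epsilon+o(1)$. Since $\epsilon$ is arbitrary, Markov's inequality completes the proof. □

## D PROOF OF THEOREM 3

First impose the additional constraints $\Theta_{jk}\le0$ for $j\ne k$. The objective is coercive, and the optimality conditions of this restricted problem are

$$\Sigma_{jj}=x_j^2+1,\qquad\Sigma_{jk}\ge x_jx_k-1,\ \text{ with equality on edges}.\tag{10}$$

The inverse of a positive definite matrix with nonpositive off-diagonal entries is entrywise nonnegative. In particular, $\Sigma\ge0$ entrywise.

Choose vectors $\xi_j$ with Gram matrix $\Sigma$. Put $v_j=\sum_k\beta_{jk}\xi_k$ and $b_{jk}=b_{kj}=\beta_{jk}D_k\ge0$. By (3), for $k\ne j$,

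$$\langle v_j,\xi_k\rangle=\Sigma_{jk},\qquad|v_j|^2=\Sigma_{jj}-D_j=\sum_l\beta_{jl}\Sigma_{jl},\qquad0\le\langle v_j,v_k\rangle=\Sigma_{jk}-b_{jk}.\tag{11}$$

*Part 1.* Since $x_j\le y$,

$$|v_j|^2=\sum_k\beta_{jk}(x_jx_k-1)\le\frac{x_j}{y}\sum_k\beta_{jk}(yx_k-1)\le\frac{x_j}y\langle v_j,\xi_1\rangle.$$

By the Cauchy–Schwarz inequality,

$$|v_j|\le x_j\sqrt{1+y^{-2}},\qquad D_j\ge1-x_j^2/y^2.\tag{12}$$

For a non-edge, this gives $\Sigma_{jk}=\langle v_j,v_k\rangle\le x_jx_k+1$. Thus (2) holds, and the restricted solution solves (1).

*Part 2.* For $j>n$, we have $\Sigma_{1j}=\beta_{j1}\Sigma_{11}$. The claim follows from (10).

*Part 3.* Put $u_j=\Sigma_{1j}/\sqrt{\Sigma_{11}}$. The matrix $H=(\Sigma_{jk}-u_ju_k)_{j,k\ge2}$ is the inverse of $(\Theta_{jk})_{j,k\ge2}$, so it is entrywise nonnegative. We use the identity

$$(y^2+1)(xx'-1)-(xy-1)(x'y-1)=(x+y)(x'+y)-(x_*+y)^2.\tag{13}$$

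On an edge avoiding $1$, we have $x_jx_k-1\ge u_ju_k$ and $u_j\ge(x_jy-1)/\sqrt{y^2+1}\ge0$, and likewise for $k$. Hence (13) is nonnegative at $(x_j,x_k)$. For two leaves, the bounds on $u_j,u_k$ are equalities, and $u_ju_k=\Sigma_{jk}\ge x_jx_k-1$. Hence (13) is nonpositive. Both claims follow.

*Part 4.* Assume $n\ge2$, and let $k\ne1$ be a neighbor of $n$. Put $\tau=\Sigma_{1k}/\Sigma_{11}\le1$, and define the affine function $\phi(x)=xx_k-1-\tau(xy-1)$.

By (10), $0\le H_{nk}\le\phi(x_n)$. Also $\phi(1/y)=x_k/y-1$ and $1/y<x_n<y$. The slope of $\phi$ is therefore at least $(y-x_2)/y^2$. For every neighbor $j\le n$ of $1$, (10) gives

$$H_{jk}\ge\phi(x_j)\ge(x_j-x_n)(y-x_2)/y^2.$$

Finally, $\Theta\Sigma=I$ implies $\sum_{j\ge2}|\Theta_{1j}|H_{jk}=\tau\le1$. □

## E PROOF OF THEOREM 4

In this section, $\lesssim$ hides a factor $d^{o(1)}$ that is uniform in the indices, and $\approx$ means that both $\lesssim$ and $\gtrsim$ hold.

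### E.1 The Size of the Core

With high probability, the sample has the following properties. First, $y\lesssim1$, $y^{-2}\to\nu$, and

$$\#\{j:x_j\ge ry\}=d^{1-r^2+o(1)}\quad\text{uniformly in }r\in[0,1].\tag{14}$$

These follow from the Gaussian tail. Second, for $j<k$,

$$x_j-x_k\lesssim\frac{k-j}{k},\quad\text{with }\approx\text{ if }k-j\ge\log^2d\text{ or }k=2.\tag{15}$$

To see (15), apply the cumulative hazard function to the absolute observations. The resulting spacings are $e_i/i$, with independent standard exponential $e_i$. The hazard rate lies between $c$ and $C\sqrt{\log d}$ on the range of the sample. With high probability, all $e_i\le2\log d$, $e_1\ge1/\log d$, and every run of at least $\log^2d$ consecutive $e_i$ has mean at least $1/2$. These facts give (15). The rest of the proof is deterministic.

Put $r_*=\sqrt{2+2\nu}-1$. Then $x_*/y\to r_*$ and $\sqrt\nu<r_*<1$. By (14), for some $\delta_0>0$, every $j\le d^{\theta+\delta_0}$ has $x_j\ge1+c$, and hence $u_j\approx1$.

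Define the weights $c_{jk}=|\Theta_{jk}|u_ju_k$ for $j\ne k$, and the masses $\mu_j=\sum_{k\ne j}c_{jk}$. The vector $u$ is a multiple of the first column of $\Sigma$, so

$$u_j^2\Theta_{jj}=\mu_j+\mathbf 1\{j=1\}.\tag{16}$$

By (12) and (15), we have $D_j\approx1$ and $\mu_j\approx1$ for $2\le j\le d^{\theta+\delta_0}$.

Parts 2 and 3 of Theorem 3 give $n\gtrsim d^\theta$. Part 3 also shows that the edges avoiding $1$ have total weight $\lesssim d^\theta$. Suppose that $n\ge d^{\theta+\delta}$ for a fixed $\delta\in(0,\delta_0)$. The variables $2\le j\le d^{\theta+\delta}/2$ then satisfy $x_j-x_n\gtrsim1$. By part 4 of Theorem 3, their edges to $1$ have total weight $\lesssim1$. Their total mass is thus $\lesssim d^\theta$, which contradicts $\mu_j\approx1$.

Hence $n\approx d^\theta$. Since $\theta<1-\nu^2$, the number of leaves follows from (14). This proves part 1.

Put $a=x_{n+1}$, so that $a/y\to r_*$. Variable $n+1$ is a leaf, and therefore $u_ku_{n+1}=\Sigma_{k,n+1}\ge ax_k-1>0$ for all $k\le n$. Every core edge $\{j,k\}$ has $x_jx_k-1\ge u_ju_k$, so

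$$(x_jx_k-1)u_{n+1}^2\ge(ax_j-1)(ax_k-1)=(a^2-1)(x_jx_k-1)+(x_j-a)(x_k-a).$$

By (13), $u_{n+1}^2-(a^2-1)=o(1)$. Thus $(x_j-a)(x_k-a)=o(y^2)$, and (14) gives $\max\{j,k\}\gtrsim n$. This proves part 2.

### E.2 The Core as an Electrical Network

Now delete the variables $j>n$ from $\Sigma$. On the remaining variables, this changes only the entry $\Theta_{11}$ of the inverse. Hence (10), (11), and (16) remain valid, and all notation now refers to the core. Splitting the sum in part 4 of Theorem 3 at $j=n-\sqrt n$ gives $\mu_1\lesssim\sqrt n$.

By (16), $D_j\mu_j\le u_j^2$ and $\sum_k\beta_{jk}u_k\le u_j$, with equalities for $j\ge2$. Therefore

$$s_j\approx1\ \ (j\ge2),\qquad s_1\lesssim1,\qquad\sum_kb_{jk}(1+\mu_k)\lesssim1.\tag{17}$$

Put $\eta_j=\xi_j/u_j$, $V_j=v_j/u_j$, and $\mathcal D(G)=\sum_{j<k}c_{jk}(G_j-G_k)^2$. For $j\ge2$, we have $V_j=\sum_k(c_{jk}/\mu_j)\eta_k$. By (16), the inverse Gram matrix of the $\eta_j$ has quadratic form $\mathcal D(G)+G_1^2$. This has two consequences. If $\sum_jw_j=0$, then

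$$\Big|\sum_jw_jG_j\Big|\le\Big|\sum_jw_j\eta_j\Big|\sqrt{\mathcal D(G)}.\tag{18}$$

If $G_j=\langle\eta_j,e\rangle$ for a unit vector $e$, then $\mathcal D(G)\le1$, and Jensen's inequality gives

$$\sum_{j\ge2}\mu_j\langle\eta_j-V_j,e\rangle^2\le2.\tag{19}$$

For $j,k\ge2$, the vectors $V_j,V_k$ have inner product $1$ with the unit vector $\eta_1$, and their norms are $\lesssim1$. Hence

$$|V_j-V_k|\approx|v_j\wedge v_k|.\tag{20}$$

For a non-isolated $j$, let $T_j=\sum_k\beta_{jk}x_k/s_j$ be the mean position of its neighbors. By (10) and (11),

$$|v_j|^2=s_j(x_jT_j-1),\qquad\Sigma_{jk}\ge s_j(x_kT_j-1)>0\quad(k\ne j).$$

Multiply these relations by their counterparts with $j$ and $k$ exchanged, and use $\langle v_j,v_k\rangle=\Sigma_{jk}-b_{jk}$. This gives

$$|v_j\wedge v_k|^2\le s_js_k(x_j-x_k)(T_k-T_j)+2\Sigma_{jk}b_{jk}.\tag{21}$$

The next lemma improves (21) by a power of $d$ over long ranges.

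**Lemma 5.** *Fix $\delta\in(0,\theta/10)$ and put $M=\lceil d^\delta\rceil$. If $j<j'\le n$, $j\gtrsim n$, and $j'-j\gtrsim n^{2/3}$, then*

$$|v_j\wedge v_{j'}|^2\lesssim M^{-1/3}\,\frac{j'-j}{n}\,|T_{j'}-T_j|+\frac{M^3}{j'-j}.$$

*Proof.* Let $q=\lfloor(j'-j)/(2M+1)\rfloor$. Put $I_0=\{j\}$, $I_{M+1}=\{j'\}$, and

$$I_r=\{j+(2r-1)q+1,\dots,j+2rq\},\qquad1\le r\le M.$$

For $i\in I_r$ and $k\in I_{r+1}$, (15) gives $x_i-x_k\approx q/n$. Divide (21) by $s_is_k(x_i-x_k)$ and use (20). For a single factor $J=d^{o(1)}$, we get

$$\frac{n}{Jq}|V_i-V_k|^2\le T_k-T_i+\frac{Jn}{q}b_{ik}.$$

Let $\delta_r^2$ be the mean of $|V_i-V_k|^2$ over $I_r\times I_{r+1}$. By (17), the corresponding mean of $b_{ik}$ is $\lesssim1/q$. On averaging and summing over $r$, the terms in $T$ telescope:

$$\sum_{r=0}^M\delta_r^2\lesssim\omega^2,\qquad\text{where }\ \omega^2=\frac qn|T_{j'}-T_j|+\frac Mq.$$

For $1\le r\le M$, let $\bar\eta_r$ be the mean of $\eta_i$ over $I_r$. By (19), it is within $\lesssim q^{-1/2}$ of the mean of $V_i$. The polygonal path $\bar\eta_1,\dots,\bar\eta_M$ therefore has steps $\lesssim\omega$ and total length $\lesssim\sqrt M\,\omega$. Its endpoints are within $\lesssim\omega$ of $V_j$ and $V_{j'}$.

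Write $\bar\eta_M-\bar\eta_1=\Delta e$, with $\Delta\ge0$ and $e$ a unit vector. Put $G_i=\langle\eta_i,e\rangle$ and $g_r=\langle\bar\eta_r,e\rangle$. The variance of $V_i$ over $I_r$ is at most $\delta_r^2$. By (19), the mean of $|G_i-g_r|$ over $I_r$ is thus $\lesssim\omega$.

Let $K=\lceil M^{1/3}\rceil$, and define the levels $l_h=g_1+h\Delta/K$ for $0\le h\le K$. Let $r_h$ be the first $r$ with $g_r\ge l_h$, so that $|g_{r_h}-l_h|\lesssim\omega$. Let $G^h$ be $G$ truncated to $[l_{h-1},l_h]$. Its means over $I_{r_{h-1}}$ and $I_{r_h}$ are within $\lesssim\omega$ of $l_{h-1}$ and $l_h$. By (18),

$$\Delta/K\lesssim\omega+|\bar\eta_{r_h}-\bar\eta_{r_{h-1}}|\sqrt{\mathcal D(G^h)}.$$

The distances on the right sum to $\lesssim\sqrt M\,\omega$. Moreover, $\sum_h\mathcal D(G^h)\le\mathcal D(G)\le1$, because $\sum_h|G^h_i-G^h_k|\le|G_i-G_k|$. For some $h$, the distance is therefore $\lesssim\sqrt M\,\omega/K$ and $\mathcal D(G^h)\le2/K$. This gives

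$$\Delta\lesssim K\omega+\sqrt{M/K}\,\omega\lesssim M^{1/3}\omega.$$

Hence $|V_j-V_{j'}|^2\lesssim M^{2/3}\omega^2$. Substituting $q\approx(j'-j)/M$ proves the lemma. □

### E.3 The Width of the Band

Let $\Phi(j)=\sum_{i\le j}\mu_i$. Then $|\Phi(j)-\Phi(k)|\approx|j-k|$ and $\Phi(n)\approx n$. Define the *offset* of an edge $\{j,k\}$ as $\Phi(j)+\Phi(k)-\Phi(n)$. Let $W$ be the maximum of $n^{2/3}$ and the absolute offsets of all core edges.

**Lemma 6.** *$W\lesssim n^{2/3}$.*

*Proof.* We may assume that an edge $\{j,k\}$ with $j>k$ has offset $\pm W$. By part 2 of the theorem, $j\gtrsim n$.

*Step 1: a crossing edge.* If the offset is $W$, put

$$\mathcal A=\{i:\Phi(i)\le\Phi(j)-W/3\},\qquad\mathcal B=\{i:\Phi(i)\le\Phi(k)-W/3\}.$$

If it is $-W$, use the conditions $\Phi(i)\ge\Phi(j)+W/3$ and $\Phi(i)\ge\Phi(k)+W/3$ instead. The weights $c$ on ordered pairs have both marginals equal to $\mu$, and $\max_i\mu_i=o(W)$. In either case,

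$$c(\mathcal A\times\mathcal B)\ge\mu(\mathcal A)+\mu(\mathcal B)-\Phi(n)\ge W/4.$$

Draw an edge $(j',k')$ from $\mathcal A\times\mathcal B$ with probability proportional to its weight. Each endpoint equals $i$ with probability at most $4\mu_i/W$. By (17) and Markov's inequality, some outcome satisfies

$$j'\ne k,\qquad k'\ne j,\qquad\Phi(j')\ge W/16,\qquad b_{jk'}+b_{kj'}+b_{kk'}\lesssim1/W.$$

Its offset lies in $[-W,W]$, so $|j-j'|\approx|k-k'|\approx W$. Also $j'\gtrsim W$, and hence $j'\gtrsim j\gtrsim n$.

Put $\alpha=W/n$ and $\alpha'=W/(k+W)$. By (15), $|x_j-x_{j'}|\approx\alpha$ and $|x_k-x_{k'}|\approx\alpha'$, and these two differences have the same sign. All neighbors of $j$ and $j'$ have indices within $\lesssim W$ of $k$, and all neighbors of $k$ and $k'$ have indices within $\lesssim W$ of $j$. Therefore

$$|T_j-T_{j'}|\lesssim\alpha',\qquad|T_k-T_{k'}|\lesssim\alpha.$$

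*Step 2: comparison of the two edges.* By (10),

$$(x_j-x_{j'})(x_k-x_{k'})\le\Sigma_{jk'}\Sigma_{j'k}-\Sigma_{jk}\Sigma_{j'k'}.$$

Apply (11) and the Cauchy–Schwarz inequality for wedge products to the right side. This gives

$$\alpha\alpha'\lesssim|v_j\wedge v_{j'}|\,|v_k\wedge v_{k'}|+1/W.$$

Bound the first wedge by Lemma 5 and the second by (21). For $Q=\alpha\alpha'W$, we obtain

$$Q\lesssim\sqrt{(M^{-1/3}Q+M^3)(Q+1)}+1.$$

If $Q\ge M^4$, this gives $Q\lesssim M^{-1/6}Q$, which is impossible for large $d$. Hence $W^3/n^2\lesssim Q<M^4$. Since $\delta>0$ is arbitrarily small, the lemma follows. □

### E.4 Counting the Edges

The offsets of two core edges differ by at most $2W$. Together with Lemma 6, this proves part 3. In particular, every degree within the core is $\lesssim n^{2/3}$, and the core has $\lesssim n^{5/3}$ edges.

For the lower bound, take any $j$ with $\Phi(n)/3\le\Phi(j)\le2\Phi(n)/3$. There are $\gtrsim n$ such indices. Among the $\gtrsim W$ indices $k$ with $3W\le\Phi(k)-\Phi(j)\le4W$, (17) provides one with $b_{jk}\lesssim1/W$.

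By the definition of $W$, the neighborhoods of $j$ and $k$ are disjoint. Their members have indices $\gtrsim n$ and lie within $\lesssim W$ of one another. By (15), (20), and (21),

$$|V_j-V_k|^2\lesssim(W/n)^2+1/W\lesssim n^{-2/3}.$$

Apply (18) with $w_i=c_{ji}/\mu_j-c_{ki}/\mu_k$, and with $G$ the indicator of the neighborhood of $j$. The left side equals $1$, and $\mathcal D(G)\le\sum_{i\sim j}\mu_i\lesssim\deg(j)$. Therefore

$$1\lesssim n^{-2/3}\deg(j).$$

Summing the resulting degree bounds over these $j$ gives $\gtrsim n^{5/3}$ edges, which proves part 4. Adding one edge for each leaf gives the formula for $|\hat{\mathcal E}|$. For fixed $\lambda$, we have $\nu=0$ and $\theta=2\sqrt2-2$, so the exponent is $10(\sqrt2-1)/3$. □
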